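# The asymptotic cost of making a bounded unbiased estimator nonnegative, with an application to gamma kernel density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear bias corrections of kernel density estimators can be negative, and geometric extrapolation restores the sign by adding bias. We determine the cost of restoring the sign without adding bias, when the sample size may be a stopping time. Suppose that i.i.d. observations in $[-1,1]$ have unknown variance $\sigma^2$ and a mean $\theta$ known to be at least $\varepsilon$. We construct a nonnegative, exactly unbiased estimator of $\theta$ with variance at most a fixed $v$. As $\varepsilon\to0$, its worst-case expected sample size is $(2+o(1))v^{-1}\log(1/\varepsilon)$, whereas Bernoulli factories need order $1/\varepsilon$. If also $\theta\to0$, its expected sample size is
$$\frac{\sigma^2}{v}\Big\{2\log\frac{\theta}{\varepsilon}+\sqrt{\frac{2}{\pi e}}\,\log\frac1\theta\Big\}+o\Big(\log\frac1\varepsilon\Big),$$
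and no estimator with the same guarantees does better at any such distribution. As an application, at a fixed point and for suitable polynomial bandwidths, extrapolated gamma kernel estimators of any order can be made nonnegative with expected sample size at most $n$. They keep their orders of bias and variance uniformly over Hölder classes, including at the boundary and at zeros of the density.

## 1 Introduction

A density estimate is often used as a likelihood or as a weight, and then it must not be negative. A small bias, on the other hand, calls for kernels that change sign. Much of the literature on smoothing nonnegative data tries to meet both demands.

Let $X_1,X_2,\dots$ be i.i.d. with density $f$ on $[0,\infty)$, and consider
$$\widehat f(x)=\frac1n\sum_{i=1}^nK(X_i;x,h).\tag{1}$$
Chen (2000) took $K$ to be the $Gamma(x/h+1,h)$ density; see Ouimet (2026) for its minimax properties. Fauzi and Maesono (2020) used the $Gamma(h^{-1/2},x\sqrt h+h)$ density, and we write $A_h(x)$ for the resulting estimator. Its bias has order $\sqrt h$. The combination $2A_h-A_{4h}$ has bias $O(h)$ but may be negative. Following Terrell and Scott (1980), they proposed $A_h^2/A_{4h}$ instead. Related corrections are given by Jones et al. (1995) and Igarashi and Kakizawa (2015).

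The identity
$$\frac{A_h^2}{A_{4h}}=2A_h-A_{4h}+\frac{(A_h-A_{4h})^2}{A_{4h}}\tag{2}$$
shows that the sign is restored by adding a positive term. This has two drawbacks:

- Where $f$ vanishes, the added term can undo the correction. For $f(t)=te^{-t}$, the Cauchy–Schwarz inequality gives $E[A_h^2(0)/A_{4h}(0)]\ge[EA_h(0)]^2/EA_{4h}(0)\sim\sqrt h/2$.
- It turns noise into bias, as taking the positive part also does. Averaging independent estimates does not remove that bias.

Since (1) is a mean of bounded variables, the underlying question is general. Given bounded unbiased estimates of a nonnegative number, how many are needed to produce a nonnegative one? This is the *sign problem* of Monte Carlo methods, where pseudo-marginal algorithms need nonnegative unbiased likelihood estimates (Andrieu and Roberts 2009; Lyne et al. 2015).

Jacob and Thiery (2015) proved that the task is impossible for arbitrary real inputs, and related the bounded case to Bernoulli factories (Keane and O'Brien 1994; Nacu and Peres 2005). For inputs in $[-1,1]$ with mean at least $\varepsilon$, a factory returns an unbiased output in $\{0,1\}$. Huber (2016) showed that its optimal worst-case cost has order $1/\varepsilon$. The general bias–variance inequalities of Derumigny and Schmidt-Hieber (2023) do not involve the sign. To our knowledge, even the order of the cost was unknown when the output only has to be nonnegative with bounded variance.

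In this article we show that the cost is logarithmic in $1/\varepsilon$, and we find its leading term at every distribution with small mean. A single estimator attains it, without knowing the mean or the variance. Section 2 contains these results, Section 3 returns to gamma kernels, and the proofs are in the appendices.

## 2 Nonnegative sequential estimator formulation

We work under the following assumptions.

**A1.** $Y_1,Y_2,\dots$ are i.i.d. with an unknown law $P$ on $[-1,1]$, mean $\theta$ and variance $\sigma^2$.

**A2.** An estimator is a pair $(N,T)$, where $N$ is an almost surely finite stopping time and $T$ is computed from $Y_1,\dots,Y_N$. Both may use independent randomization.

**A3.** The number $v>0$ is fixed and $\varepsilon\to0$.

Put $L=\log(1/\varepsilon)$ and $a_+=\max(a,0)$, and let $\phi$ be the standard normal density. Define
$$\kappa=2\phi(1)=\sqrt{2/(\pi e)}\approx0.484,\qquad \bar\theta=\max(\theta,\varepsilon),\qquad s=\min\{1,\sigma^2+3\sqrt{\theta_+}\},$$
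$$\Phi(P)=s\Big\{2\log\frac{\bar\theta}{\varepsilon}+\kappa\log\frac1{\bar\theta}\Big\}.\tag{3}$$
Note that $\Phi\le2L$, and that $s=\sigma^2+o(1)$ when $\theta\to0$.

We keep the exponents of geometric extrapolation and write $\theta=\theta^2\cdot\theta^{-1}$. The second factor is proportional to the mean of a first passage time. The first factor will be a survival probability.

Let $S_t=\sum_{i\le t}Y_i$ and $V_t=\sum_{i\le t}Y_i^2$. Put $u_1=1$ and
$$u_t=\frac{\big((S_t)_+^2-V_t\big)_+}{t(t-1)},\qquad t\ge2.\tag{4}$$
Let $\bar u_t$ be the average of $u_{t-1}$ over the $t$ leave-one-out subsamples of $Y_1,\dots,Y_t$. A *run* is alive at time 1. If it is alive at time $t-1$, it survives time $t$ with probability $u_t/\bar u_t$, where $0/0=0$. Let $G_t$ be the event that it is alive at time $t$, and let $G_\infty=\bigcap_tG_t$. Let $\mathcal E_t$ be the $\sigma$-field of the unordered first $t$ observations.

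**Theorem 2.1** *Under A1, we have $u_t\le\bar u_t$, so the run is well defined. Moreover,*
$$P(G_t\mid\mathcal E_t)=u_t,\qquad P(G_\infty)=\theta_+^2,\tag{5}$$
*and the run can die at time $t$ only if $S_t\le2\sqrt{V_t}$.*

Survival forever cannot be observed, so we replace it by a test. Set $\omega=L^{1/5}$, $m=\lceil L^4/\varepsilon^2\rceil$, and
$$\mathcal T=\big(\{\lceil(1+1/L)^j\rceil:j\ge1\}\cap[2,m]\big)\cup\{m\},\qquad \Lambda=\{(1-1/L)^j:j\ge1\}\cap[\varepsilon^2,1].$$
With $W_t(\lambda)=\prod_{i\le t}(1+\lambda Y_i)$, define
$$C_t=\Big\{\max_{\lambda\in\Lambda}W_t(\lambda)e^{-\lambda\omega\sqrt t}\ge H_t\Big\},\qquad H_t=L^{12}\Big(1+\frac1{\varepsilon\sqrt t}\Big).\tag{6}$$
The estimator is as follows.

*Step 0.* Replace each incoming observation, independently with probability $1/L$, by a fair random sign.

*Step 1.* Start a run. Accept at the first $\tau\in\mathcal T$ at which it is alive and $C_\tau$ occurs. If it dies first, or reaches time $m$ without acceptance, stop, put $\tau=\infty$ and return $T=0$.

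*Step 2.* After acceptance, put $k=\lceil\sqrt\tau\rceil$. Convert each new observation $Y$ into a sign that equals $+1$ with probability $(1+Y)/2$. Let $D$ be the number of signs needed for their sum to reach $k$. Stop after $\min(D,\lceil L^2\tau\rceil)$ signs and return
$$T=\frac{\min(D,\lceil L^2\tau\rceil)}{(1-1/L)\,k}.$$

**Theorem 2.2** *Under A1–A3, this estimator is nonnegative. For all small $\varepsilon$, uniformly over all laws on $[-1,1]$,*
$$|ET-\theta_+|\le\varepsilon,\qquad ET^2\le1+o(1),\qquad EN\le\Phi(P)+o(L).$$

**Remark 2.3** Several ingredients are borrowed. Reverse martingales are used for exact simulation by Nacu and Peres (2005) and Łatuszyński et al. (2011). Square root boundaries go back to Breiman (1967). The products $W_t$ are the betting processes of Waudby-Smith and Ramdas (2024), and the change of measure in our proof appears in Honda and Takemura (2010). The next theorem also uses randomized multilevel differences (Rhee and Glynn 2015; Blanchet and Glynn 2015).

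When the mean is known to be at least $\varepsilon$, the remaining bias can be removed at negligible cost.

**Theorem 2.4** *Under A1–A3, for all small $\varepsilon$ there is an estimator such that, for every $P$ with $\theta\ge\varepsilon$,*
$$T\ge0,\qquad ET=\theta,\qquad Var(T)\le v.\tag{7}$$
*Uniformly over these laws, $EN\le\Phi(P)/v+o(L)$.*

**Remark 2.5** The sample size in (7) cannot be bounded. Otherwise, for inputs $\pm1$, $ET$ would be a polynomial in $\theta$ that is nonnegative on $[-1,1]$ and equals $\theta$ on $[\varepsilon,1]$.

Nor can boundedness of the inputs be weakened to $EY^2\le1$. Compare $P=\delta_{1/2}$ with $(1-a)\delta_{1/2}+a\delta_{-1/(2\sqrt a)}$ for small $a$. Nonnegativity and unbiasedness give $E_P[T\{1-(1-a)^N\}]\ge\sqrt a/2$. If $E_PT^2$ and $E_PN$ were finite, dominated convergence with the bound $T\sqrt N$ would make the left side $o(\sqrt a)$.

The next theorem shows that both terms of (3), and both constants, are necessary.

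**Theorem 2.6** *Assume A1–A3. For each $\varepsilon$, let $(N,T)$ be any estimator with $T\ge0$, $|ET-\theta|\le\varepsilon$ and $Var(T)\le v$ at all laws with $\theta\ge\varepsilon$. Then, along any laws $P=P_\varepsilon$ with $\varepsilon\le\theta\to0$,*
$$EN\ge\frac{\sigma^2}{v}\Big\{2\log\frac\theta\varepsilon+\kappa\log\frac1\theta\Big\}-o(L).\tag{8}$$

Applying (8) to inputs $\pm1$ with $\theta=1/L$, and using $\Phi\le2L$, gives the minimax cost.

**Corollary 2.7** *Under A1–A3, among estimators satisfying (7) for all $P$ with $\theta\ge\varepsilon$,*
$$\inf_{(N,T)}\ \sup_{P:\,\theta\ge\varepsilon}EN=(2+o(1))\,\frac{\log(1/\varepsilon)}{v}.$$

The sample mean needs about $\sigma^2/v$ observations, so the braces in (8) measure the price of the sign. The first term pays for excluding a mean as small as $\varepsilon$. It corresponds to the classical sample size of a one-sided sequential test (Robbins and Siegmund 1974). The second term pays for locating the scale of $\theta$, and $\kappa$ comes from an optimal stopping problem with boundary $\sqrt t$.

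## 3 Application to gamma kernel density estimators

Fix $x\ge0$ and a class $\mathcal F$ of densities. Let $K=K(\cdot\,;x,h)$ in (1) be a possibly signed kernel depending on $n$, and write $\theta_f=E_fK(X_1)$. For constants $c,C>0$, assume the following.

**B1.** $|K|\le M$, where $1\le M\le n^{1-c}$.

**B2.** For all $f\in\mathcal F$, $\theta_f\le C$ and $E_f|K(X_1)|\le C\{(\theta_f)_++\log^{-3}n\}$.

**Theorem 3.1** *Assume B1 and B2, and fix $a>0$. For all large $n$ there is a sequential estimator $\widetilde f(x)\ge0$ such that, uniformly over $\mathcal F$,*
$$EN\le n,\qquad |Bias[\widetilde f(x)]|\le|Bias[\widehat f(x)]|+n^{-a},\qquad Var[\widetilde f(x)]\le Var[\widehat f(x)]+O\Big(\frac{M}{n\log n}\Big).$$

Thus, whenever $Var[\widehat f(x)]$ has its usual order $M/n$, not even its leading constant is increased.

Let $\mathcal F_\beta$ consist of the densities on $[0,\infty)$ whose derivatives of orders $0,\dots,r=\lceil\beta\rceil-1$ are bounded by a fixed $R$, with $|f^{(r)}(y)-f^{(r)}(z)|\le R|y-z|^{\beta-r}$. For a fixed integer $q\ge1$, consider the extrapolated kernel
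$$\sum_{i=1}^q(-1)^{i-1}\binom qiK(\cdot\,;x,h_i).\tag{9}$$
Here $h_i=i^2h$ for the Fauzi–Maesono kernel and $h_i=ih$ for Chen's kernel. For $q=2$, the former gives $2A_h-A_{4h}$.

**Corollary 3.2** *In each row of Table 1, suppose that $h\le n^{-c}$ and $M\le n^{1-c}$. Then Theorem 3.1 applies to (9) and $\mathcal F_\beta$. It gives a nonnegative estimator with $EN\le n$ and the listed orders, uniformly over $\mathcal F_\beta$.*

**Table 1** Orders for the nonnegative sequential estimators

| Kernel | Point | Order of $M$ | Bias | Variance |
|---|---|---|---|---|
| Fauzi–Maesono | fixed $x>0$ | $h^{-1/4}$ | $O(h^{\min(q/2,\,\beta/4)})$ | $O(n^{-1}h^{-1/4})$ |
| Fauzi–Maesono | $x=0$ | $h^{-3/4}$ | $O(h^{\min(q,\beta)/2})$ | $O(n^{-1}h^{-3/4})$ |
| Chen | $x=0$ | $h^{-1}$ | $O(h^{\min(q,\beta)})$ | $O(n^{-1}h^{-1})$ |

With $q=2$ and $\beta=4$, the first two rows give the orders sought by Fauzi and Maesono (2020). They now hold uniformly, without a lower bound on $f(x)$, and without a term of the order of the variance in the bias.

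**Remark 3.3** A fixed sample size cannot deliver the last row in general. Let $f_y(t)=\{y+(1-y)t\}e^{-t}$, which lies in $\mathcal F_\beta$ for $0\le y\le1$ if $R$ is large. Take $y=1/n$. Suppose that $T\ge0$ uses $n$ observations, and has absolute bias at most $B\le y$ and variance $O(1/(nh))$ at $f_0$ and $f_y$.

Since $E_{f_y}(1+y/X_1)^{1/2}\le1+3y$, the likelihood ratio of $f_y$ to $f_0$ exceeds $H$ with $f_y$-probability at most $e^3H^{-1/2}$. Splitting $E_{f_y}T$ on this event gives
$$y-B\le HB+C(nh)^{-1/2}H^{-1/4}.$$
Taking $H$ to be a large multiple of $(n/h)^2$ shows that $B\ge c'h^2n^{-3}$ for some $c'>0$. For $h=n^{-1/2}$ and $\beta>8$, this has larger order than $h^\beta$.

## 4 Conclusion

For bounded inputs with mean at least $\varepsilon$ and a fixed variance target, nonnegative unbiased estimation has logarithmic cost in $1/\varepsilon$. Its leading term at small means is given by (8). In kernel density estimation the noise is small wherever the sign is in doubt, and under B1 and B2 even this logarithmic loss disappears.

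The density results are pointwise and concern bias; the positive part already controls the mean squared error. They require that further observations can be drawn on demand, as in simulation. All statements are asymptotic, and the tuning constants were chosen to simplify the proofs. Choosing them well for moderate $\varepsilon$ is left open.

## Proof of Theorem 2.1

Let $U_t=(S_t^2-V_t)/\{t(t-1)\}$, the average of $Y_iY_j$ over $i\ne j$. Then $0\le u_t\le1$, and $u_t=(U_t)_+$ when $S_t>0$. For $t=2$ we have $\bar u_2=1$ and $S_2\le2\sqrt{V_2}$.

Let $t\ge3$ and $u_t>0$. Then $S_t>\sqrt{V_t}\ge|Y_i|$, so every leave-one-out sum is positive. Hence $\bar u_t$ is the average of the numbers $(U_{t-1}^{(i)})_+$, where the superscript means that $Y_i$ is omitted. The average of the $U_{t-1}^{(i)}$ is $U_t=u_t$, so $u_t\le\bar u_t$.

Strict inequality requires some $U^{(i)}_{t-1}<0$, and then $S_t\le\sqrt{V_t}+|Y_i|\le2\sqrt{V_t}$. If $u_t=0$, then $S_t\le\sqrt{V_t}$. This proves the assertion about death.

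Suppose that $P(G_{t-1}\mid\mathcal E_{t-1})=u_{t-1}$. Independence of $Y_t$ and exchangeability give $P(G_{t-1}\mid\mathcal E_t)=E[u_{t-1}\mid\mathcal E_t]=\bar u_t$. Multiplication by $u_t/\bar u_t$ completes the induction. Finally, $u_t\to\theta_+^2$ almost surely, so $P(G_\infty)=\lim Eu_t=\theta_+^2$. ∎

## Proof of Theorem 2.2

Step 0 multiplies the mean by $1-1/L$, changes the variance by $O(1/L)$, and changes $\Phi$ by $O(1)$. We may therefore omit Step 0 and the factor $1-1/L$, assume that $P(\{-1\})\ge1/(2L)$, and prove the bias bound $\varepsilon/2+o(\varepsilon)$.

We may also suppose that Steps 1 and 2 use independent streams. For the analysis, the run is continued after Step 1 has stopped. Below, $C$ denotes absolute constants. We use
$$u_t\le2(S_t)_+^2/t^2,\qquad|\Lambda|\le2L^2,\qquad|\mathcal T|\le CL^2,$$
and $T\le2L^2\sqrt\tau$ after acceptance. Call an acceptance *early* if $\theta\sqrt\tau\le\omega$, and *late* otherwise.

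**Early acceptance.** Consider any law on $[-1,1]$ and any $t\in\mathcal T$ with $\theta\sqrt t\le\omega$. Then $EW_t(\lambda)\le e^{\lambda\omega\sqrt t}$, so $P(C_t)\le|\Lambda|/H_t$. The inequality of Hoeffding (1963) gives $P(S_t>L\sqrt t)\le e^{-L^2/8}$. Since $C_t\in\mathcal E_t$ and $tH_t\le\varepsilon^{-3}$, (5) yields
$$P(\tau=t)\le E[u_t;C_t]\le\frac{2L^2|\Lambda|}{tH_t}+e^{-L^2/8}\le p_t:=\frac{5L^4}{tH_t}.\tag{10}$$
By the definition of $H_t$,
$$\sum_{t\in\mathcal T}tp_t\le CL^{-6},\qquad\sum_{t\in\mathcal T}\sqrt t\,p_t\le C\varepsilon L^{-6}.\tag{11}$$

**Death after acceptance.** Let $\theta>0$ and $F=\{\tau<\infty\}\setminus G_\infty$. The function $\lambda\mapsto E[Y/(1+\lambda Y)]$ equals $\theta$ at $0$. It tends to $-\infty$ as $\lambda\uparrow1$, because of the atom at $-1$. Let $\lambda^*\in(0,1)$ be a zero. Then $Q(dy)=P(dy)/(1+\lambda^*y)$ is a probability law with mean zero.

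We have $\log(1+z)\le z-z^2/4$ on $(-1,1]$. By Theorem 2.1, at a time $j$ of death the likelihood ratio of $P$ to $Q$ satisfies
$$W_j(\lambda^*)\le\exp\{2\lambda^*\sqrt{V_j}-(\lambda^*)^2V_j/4\}\le e^4.$$
Summing over $j$ and applying (10) to $Q$, we obtain
$$P(F,\tau=t)\le e^4p_t\qquad\text{for every }t\in\mathcal T.\tag{12}$$
A late acceptance has $\tau\theta^2\ge1$. Hence
$$P(\text{late})\le P(G_\infty)+e^4\theta^2\sum_{t\in\mathcal T}tp_t=\theta^2(1+o(1)).\tag{13}$$

**Failure of the test.** Let $\theta\ge2\varepsilon^2$ and $\lambda_0=\theta/s\in[\theta,1]$. We claim that $E\log(1+\lambda_0Y)\ge\lambda_0\theta/2$. If $s=1$, concavity in $Y$ gives the lower bound
$$\tfrac{1+\theta}2\log(1+\theta)+\tfrac{1-\theta}2\log(1-\theta)\ge\theta^2/2.$$
If $s<1$, then $\lambda_0\le\sqrt\theta/3$. The inequality $\log(1+z)\ge z-z^2/2-|z|^3$ for $|z|\le1/2$ then gives the lower bound
$$\lambda_0\theta-\tfrac12\lambda_0^2(\sigma^2+\theta^2+2\lambda_0)\ge\lambda_0\theta-\tfrac12\lambda_0^2s=\lambda_0\theta/2.$$

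Choose $\lambda\in\Lambda$ with $(1-1/L)\lambda_0\le\lambda\le\lambda_0$. By concavity in $\lambda$, $E\log(1+\lambda Y)\ge\lambda\theta/2$. Put
$$\ell=12\log L+\log(1+\theta/\varepsilon),\qquad t_1=\frac1{\theta^2}\Big\{\frac{2s\ell}{(1-1/L)(1-4/\omega)}+\omega^4\Big\}.$$
For $t\ge t_1$ we have $\omega\sqrt t\le t\theta/\omega$ and $\log H_t\le\ell\le t\lambda\theta(1/2-2/\omega)$. Thus $E\log W_t(\lambda)$ exceeds $\lambda\omega\sqrt t+\log H_t$ by at least $t\lambda\theta/\omega$. Each summand of $\log W_t(\lambda)$ lies in an interval of length at most $4\lambda\log L$. Hoeffding's inequality gives
$$P(C_t^c)\le\exp\Big(-\frac{t\theta^2}{8\omega^2\log^2L}\Big),\qquad t\ge t_1.\tag{14}$$

**Bias.** If $\theta\le0$, every acceptance is early, and (10) and (11) give $ET=o(\varepsilon)$.

Let $\theta>0$. Given the first stream, the passage time $D$ has mean $k/\theta$ and variance $k(1-\theta^2)/\theta^3$. So the conditional mean $\bar T$ of $T$ is at most $1/\theta$. Since $\theta=P(G_\infty)/\theta$,
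$$ET-\theta=E[\bar T;F]-E[\theta^{-1}-\bar T;G_\infty].\tag{15}$$
The first expectation is $O(\varepsilon L^{-4})$ by (11) and (12). The second lies in $[0,\theta]$, which settles the case $\theta<\varepsilon/2$. For $\theta\ge\varepsilon/2$, we split it into three parts.

On $\{\tau=\infty\}$, the contribution is at most $P(C_m^c)/\theta=o(\varepsilon)$, by (14).

On late acceptance, $\lceil L^2\tau\rceil\ge\max(2k/\theta,L^2/\theta^2)$. Also $P(D>j)\le e^{-j\theta^2/8}$ for $j\ge2k/\theta$. Hence $\theta^{-1}-\bar T\le C\theta^{-2}e^{-L^2/8}$, and the contribution is at most $Ce^{-L^2/8}$.

For early acceptance, put $\gamma=4L\theta$. The atom at $-1$ gives $Ee^{-\gamma Y}\ge1-\gamma\theta+\gamma^2/(4L)=1$. Stop the submartingale $e^{-\gamma S_j}$ when $S_j\le0$. It is then bounded by $e^\gamma$, and it tends to zero if it is never stopped. So a walk started at $z>0$ stays positive forever with probability at most $1-e^{-\gamma(z+1)}\le\gamma(z+1)$. On $G_\infty$ the walk does stay positive. Splitting at $S_t=L\sqrt t$ as in (10),
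$$\frac{P(\text{early},G_\infty)}\theta\le\sum_{t\in\mathcal T}\Big\{4L(L\sqrt t+1)p_t+\frac{e^{-L^2/8}}\theta\Big\}=o(\varepsilon).$$
This proves the bias bound.

**Second moment.** On late acceptance $k\theta\ge\omega$, so the conditional mean of $(D/k)^2$ is at most $\theta^{-2}(1+1/\omega)$. By (10), (11) and (13),
$$ET^2\le(1+o(1))(1+1/\omega)+4L^4\sum_{t\in\mathcal T}tp_t=1+o(1).$$

**Sample size.** Let $N_1$ be the number of observations used in Step 1. Then
$$EN_1\le2+\sum_{t=2}^mP(G_t,\tau>t).$$
For $\theta\ge0$ use $u_t\le U_t+1/(t-1)$, and for $\theta<0$ use $u_t\le2(S_t-t\theta)^2/t^2$. In both cases,
$$Eu_t\le\theta_+^2+2/t.\tag{16}$$

For $L\le t\le1/(L\theta_+^2)$ there is a sharper bound. With $Z_t=(S_t-t\theta)/\sqrt t$,
$$(t-1)u_t\le\big((Z_t+L^{-1/2})_+^2-\sigma^2\big)_++|V_t/t-EY^2|.$$
Along any sequence of laws and times with $t\to\infty$ and $\sigma\to\sigma_0\ge0$, $Z_t$ converges in law to $N(0,\sigma_0^2)$ and has bounded fourth moments. Since $\int_1^\infty(z^2-1)\phi(z)dz=\phi(1)=\kappa/2$, it follows, uniformly in this range, that
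$$Eu_t\le\frac{\kappa\sigma^2/2+o(1)}t.\tag{17}$$

Put $t_2=\min\{m,(1+1/L)t_1\}$ if $\theta\ge2\varepsilon^2$, and $t_2=m$ otherwise. Then
$$\theta_+^2t_2\le2s\log(\bar\theta/\varepsilon)+o(L),\qquad t_2\le CL^4/\bar\theta^2.$$
The sum of $1/t$ over those $t\le t_2$ outside the range of (17) is $O(\log L)$. Therefore (16) and (17) give
$$\sum_{2\le t\le t_2}Eu_t\le2s\log\frac{\bar\theta}\varepsilon+\kappa\sigma^2\log\frac1{\bar\theta}+o(L)\le\Phi(P)+o(L).$$

For $t_2<t\le m$, choose $t'\in\mathcal T$ with $t/(1+1/L)\le t'\le t$. Then $t'\ge t_1$ and $Eu_{t'}^2\le C\theta^4$. By (5), (14) and the Cauchy–Schwarz inequality,
$$P(G_t,\tau>t)\le E[u_{t'};C_{t'}^c]\le C\theta^2\exp\Big(-\frac{t\theta^2}{32\omega^2\log^2L}\Big).$$
These terms sum to $O(\omega^2\log^2L)=o(L)$. Hence $EN_1\le\Phi(P)+o(L)$.

Finally, the expected cost of Step 2 on early acceptance is at most $2L^2\sum_ttp_t=o(1)$. On late acceptance, by (13), it is at most
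$$\frac2\theta E[\sqrt\tau;\text{late}]\le\frac2\theta\sqrt{P(\text{late})\,EN_1}=O(\sqrt L).\qquad∎$$

## Proof of Theorem 2.4

Fix an integer $J$. Round each observation randomly to the neighbouring points of $\{j/J:|j|\le J\}$, preserving its conditional mean. This adds at most $J^{-2}$ to the variance. The input law is now a vector $p$ in a finite simplex $\Sigma$, with mean $\theta(p)$.

Put $\rho=\varepsilon/4$. Let $T^0$ be the estimator of Theorem 2.2 with accuracy $\rho/4$. Its error $b(p)=E_pT^0-\theta(p)_+$ is a known function on $\Sigma$, with $|b|\le\rho/4$.

Draw one random vector $\zeta\in\Sigma$ with $E\theta(\zeta)=-1/2$, from a fixed smooth density compactly supported in the relative interior of $\Sigma$. Replace each observation, with probability $\rho$, by a draw from $\zeta$. Apply $T^0$ to these data, whose conditional law is $p'=(1-\rho)p+\rho\zeta$. If $\theta=\theta(p)\ge\varepsilon$, then $\theta/2\le\theta(p')\le\theta+\rho$. Hence
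$$\frac{ET^0}{1-\rho}=\theta-r(p),\qquad r(p)=\frac{\rho/2-Eb((1-\rho)p+\rho\zeta)}{1-\rho}.\tag{18}$$
The expected cost is at most $\Phi(P)+2L/J^2+o(L)$.

The function $r$ is defined on all of $\Sigma$, and $\rho/4\le r\le\rho$. Differentiating the density of $\zeta$ under the integral shows that the Hessian of $r$ along $\Sigma$ has norm at most $A=C_J/\rho$, where $C_J\ge1$ depends only on $J$. Thus $g(p)=r(p)-A|p|^2/2$ is concave.

Let $m_0=\lceil2A/\rho\rceil$, and let $\widehat p$ be the empirical law of $m_0$ new rounded observations. Define
$$\Delta_0=r(\widehat p)-\frac A{2m_0}\mathbf 1\{Y_1\ne Y_2\}\in[0,\rho].$$
Since $E|\widehat p|^2=|p|^2+P(Y_1\ne Y_2)/m_0$, we have $E\Delta_0=Eg(\widehat p)+A|p|^2/2$.

For $j\ge1$, take two independent empirical laws $\widehat p_1,\widehat p_2$, each of size $2^{j-1}m_0$, and define
$$\Delta_j=g\Big(\frac{\widehat p_1+\widehat p_2}2\Big)-\frac{g(\widehat p_1)+g(\widehat p_2)}2.$$
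Then $0\le\Delta_j\le A|\widehat p_1-\widehat p_2|^2/4$, so $E\Delta_j^2=O(\rho^24^{-j})$. The expectations telescope, and $\sum_{j\ge0}E\Delta_j=r(p)$.

Select the index $j\ge0$ with probability $\pi_j=\varepsilon^2\sqrt L\,2^{-3j/2}$ and return $T^1=\Delta_j/\pi_j$. With the remaining probability return $T^1=0$. Then $T^1\ge0$, $ET^1=r(p)$ and $E(T^1)^2=O(L^{-1/2})$. The expected cost is $\sum_j\pi_j2^jm_0=O(\sqrt L)$. The constants here depend only on $J$.

By (18), $T^*=T^0/(1-\rho)+T^1$ is nonnegative and exactly unbiased. Let $J\to\infty$ sufficiently slowly. Then $T^*$ has expected cost at most $\Phi(P)+o(L)$, and its second moment is at most some $d_\varepsilon=1+o(1)$, uniformly in $P$.

Finally, put $\nu=d_\varepsilon/v$. Add a $Poisson(\nu)$ number of independent copies of $T^*$ and divide by $\nu$. The result has mean $\theta$, variance at most $d_\varepsilon/\nu=v$, and expected cost at most $\Phi(P)/v+o(L)$. ∎

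## Proof of Theorem 2.6

By passing to subsequences, we may assume that $\sigma\to\sigma_0$ and $\log(1/\theta)/L\to\alpha\in[0,1]$. We may also assume $\sigma_0>0$ and $EN=O(L)$, since otherwise (8) is immediate.

**Brownian embedding.** Since $Ee^{-2\mu Y}=1-2\mu\theta+2\mu^2EY^2+O(\mu^3)$, there is $\mu_0\sim\theta/\sigma_0^2$ with $Ee^{-2\mu_0Y}=1$. Every centred law is a mixture of centred laws on at most two points, as in Skorokhod's construction (Durrett 2019). Apply this to $1-e^{-2\mu_0Y}$.

For Brownian motion $B$ with drift $\mu_0$, the process $e^{-2\mu_0B_t}$ is a martingale. We thus obtain random points $-1\le a\le0\le b\le1$, independent of $B$, such that the exit position from $(a,b)$ has law $P$.

Keep the law of $(a,b)$ and change the drift to $\mu$. The exit position still lies in $[-1,1]$. Its mean is $\mu z(\mu)$, where $z(\mu)$ is the mean exit time. Itô's formula for $(B_t-a)(b-B_t)$ gives $E|ab|=z(\mu)(1+O(\mu))$. Since $\mu_0z(\mu_0)=\theta$, we get $z(\mu)\to\sigma_0^2$ uniformly for $\mu=o(1)$.

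Repeat the embedding independently and apply the estimator to the resulting observations. It stops at a Brownian stopping time $\xi$, and Wald's identity gives $E_{\mu_0}\xi=z(\mu_0)EN$. Put $w=v/\sigma_0^4$. It suffices to prove
$$E_{\mu_0}\xi\ge\{\kappa\alpha+2(1-\alpha)-o(1)\}L/w.\tag{19}$$

Let $R_t$ be the likelihood ratio of drift $\mu$ to drift $\mu'$. Suppose that $\mu\to0$, $\mu/\varepsilon\to\infty$ and $HE_{\mu'}T=o(\mu)$. Nonnegativity gives $E_\mu[T;R_\xi\le H]\le HE_{\mu'}T=o(\mu)$. Since $E_\mu T\sim\sigma_0^2\mu$ and $E_\mu T^2\le v+o(1)$, the Cauchy–Schwarz inequality yields
$$P_\mu(R_\xi>H)\ge(1-o(1))\mu^2/w.\tag{20}$$

Write $t_*=\mu_0^{-2}$, $\xi_*=\min(\xi,t_*)$ and $\widetilde B_t=B_t-\mu_0t$. We bound the time spent before and after $t_*$ separately.

**Time before $t_*$.** Assume $\alpha>0$. In (20) take $\mu'=\mu_0$, $H=\sqrt L$ and $\mu=\mu_0+\nu$, where $L\mu_0\le\nu\le1/L$. This is allowed, uniformly in $\nu$, because $E_{\mu_0}T\le2\theta$.

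Here $R_t=\exp(\nu\widetilde B_t-\nu^2t/2)$ and $\nu^2t_*\ge L^2$. Thus $P_\mu(R_{t_*}\le H)\le e^{-L^2/32}=o(\nu^2)$, and
$$E_{\mu_0}[R_{\xi_*};R_{\xi_*}>H]=P_\mu(R_{\xi_*}>H)\ge(1-o(1))\nu^2/w.$$
Integrate against $\nu^{-3}d\nu$ and extend the integral on the left to $(0,\infty)$. We obtain
$$E_{\mu_0}\big[\xi_*\,g_H(\widetilde B_{\xi_*}/\sqrt{\xi_*});\ \xi_*>0\big]\ge(\alpha-o(1))L/w,\tag{21}$$
where
$$g_H(z)=\int_0^\infty y^{-3}e^{yz-y^2/2}\,\mathbf 1\{yz-y^2/2>\log H\}\,dy.$$

The function $g_H$ vanishes unless $z>\sqrt{2\log H}$. For $H\ge e$, the indicator forces $y>1/z$. By Laplace's method,
$$\int_{1/z}^\infty y^{-3}e^{yz-y^2/2}dy\sim\frac1{z^3\phi(z)},\qquad z\to\infty.$$

Define $\psi(z)=0$ for $z\le1$, and
$$\psi(z)=(z^2-1)\int_1^z\frac{1-y\phi(y)/\phi(1)}{(y^2-1)^2\phi(y)}\,dy,\qquad z>1.$$
The numerator is nonnegative and has a double zero at $1$. So $\psi\ge0$, $\psi(1)=\psi'(1)=0$, and $\psi'$ is locally Lipschitz. Also $\psi(z)\sim1/\{z^3\phi(z)\}$ as $z\to\infty$. Therefore $g_H\le(1+o(1))\psi$ uniformly as $H\to\infty$.

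For $z>1$, the definition gives
$$\phi(z)\{(z^2-1)\psi'(z)-2z\psi(z)\}=1-z\phi(z)/\phi(1).$$
Differentiating this identity shows that, for $z\ne1$,
$$\tfrac12\psi''(z)-\tfrac12z\psi'(z)+\psi(z)=\kappa^{-1}\mathbf 1\{z>1\}.$$

Put $F_t=t\psi(\widetilde B_t/\sqrt t)$. By Itô's formula, $F_t-t/\kappa$ is a local supermartingale under $\mu_0$ on $[t_0,\infty)$, for every $t_0>0$. Moreover, $F\ge0$ and $EF_{t_0}=t_0\int\psi\phi\to0$ as $t_0\to0$. Localization and Fatou's lemma give
$$E_{\mu_0}[F_{\xi_*};\xi_*>0]\le E_{\mu_0}\xi_*/\kappa.$$
Together with (21), this proves
$$E_{\mu_0}\xi_*\ge(\kappa\alpha-o(1))L/w.\tag{22}$$

**Time after $t_*$.** Assume $\alpha<1$. Put $\ell=\log(\theta/\varepsilon)\sim(1-\alpha)L$ and fix $\eta\in(0,1/3)$. In (20) take $\mu=\mu_0$, $\mu'=2\varepsilon/\sigma_0^2$ and $H=e^{(1-\eta)\ell}$. The input mean under $\mu'$ is $(2+o(1))\varepsilon$, so $E_{\mu'}T=O(\varepsilon)$ and (20) applies.

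With $d=\mu_0-\mu'\in(0,\mu_0)$, we have $\log R_t=d\widetilde B_t+d^2t/2$. Let $t^*=2(1-3\eta)\ell/\mu_0^2$. If $\xi\le t^*$ and $R_\xi>H$, then $d\widetilde B_\xi>2\eta\ell$. So either $d\widetilde B$ exceeds $\eta\ell$ before $t_*$, or $\xi>t_*$ and $d(\widetilde B_t-\widetilde B_{t_*})$ exceeds $\eta\ell$ on $[t_*,t^*]$.

By the Brownian maximal inequality and the Markov property, these events have total probability at most
$$e^{-\eta^2\ell^2/2}+P_{\mu_0}(\xi>t_*)\,e^{-\eta^2\ell/4}=o(\mu_0^2),$$
since Markov's inequality gives $P_{\mu_0}(\xi>t_*)=O(L\mu_0^2)$. Hence $P_{\mu_0}(\xi>t^*)\ge(1-o(1))\mu_0^2/w$, and
$$E_{\mu_0}(\xi-t_*)_+\ge\{2(1-3\eta)(1-\alpha)-o(1)\}L/w.\tag{23}$$

Inequality (22) is trivial for $\alpha=0$, and (23) is trivial for $\alpha=1$. Adding them and letting $\eta\downarrow0$ proves (19). ∎

## Proof of Theorem 3.1

Put $\eta=\log^{-3}n$, $n_0=\lceil n/\log n\rceil$, $n_1=\lceil n/\log^2n\rceil$ and $\varepsilon=n^{-a-1}$. First compute the average of $K$ over $n_0$ observations. If it exceeds $2\eta$, return the positive part of the average over $n-n_0$ new observations.

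Otherwise, mark each new observation $X$ with probability $|K(X)|/M$. For each mark among the first $n_1$ of them, run an independent copy of the estimator of Theorem 2.2. Its inputs are the signs of $K$ at later marked observations. Return $M/n_1$ times the sum of the outputs.

Consider this second branch, and let $p=E|K|/M$ be the marking probability. If $p=0$, the output is $0=\theta_f$. If $p>0$, the signs have mean $\theta_f/(Mp)$, and each costs $1/p$ observations on average. By Theorem 2.2 and Wald's identity, the branch has:

- mean $(\theta_f)_++O(\varepsilon)$;
- variance at most $2ME|K|/n_1$;
- expected cost at most $n_1(1+3L)=O(n/\log n)$.

Thus $EN\le n$ for large $n$.

By B2, $Var[K(X_1)]\le ME|K|=O(M)$. By B1 and Bernstein's inequality, an average of at least $n_0$ terms differs from $\theta_f$ by $\eta$ or more with probability at most $2\exp(-n^{c/2})$. This bounds the probability of each of the following events:

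- choosing the first branch when $\theta_f\le\eta$;
- obtaining a negative average in that branch when $\theta_f>\eta$;
- choosing the second branch when $\theta_f\ge3\eta$.

It follows that $|E\widetilde f(x)-(\theta_f)_+|\le n^{-a}$. Since $f(x)\ge0$, this proves the bias bound.

In the first branch, the mean squared deviation from $(\theta_f)_+$ is at most
$$\frac{Var[K(X_1)]}{n-n_0}=Var[\widehat f(x)]+O\Big(\frac M{n\log n}\Big).$$
In the second branch with $\theta_f<3\eta$, B2 makes it $O(M\eta/n_1+\varepsilon^2)=O(M/(n\log n))$. With $\theta_f\ge3\eta$, it is $O(M/n_1)$ and that branch has exponentially small probability. The variance bound follows. ∎

## Proof of Corollary 3.2

The coefficients in (9) sum to one and annihilate $i,i^2,\dots,i^{q-1}$. Let $Z$ have density $K(\cdot\,;x,h)$. For the Fauzi–Maesono kernel,
$$EZ^j=(x+\sqrt h)^j\prod_{l=0}^{j-1}(1+l\sqrt h),$$
which is a polynomial in $\sqrt h$ with constant term $x^j$. So the Taylor polynomial of $f$ at $x$ contributes $O(h^{q/2})$ to the bias. The remainder contributes $O(E|Z-x|^\beta)$, which is $O(h^{\beta/4})$ for $x>0$ and $O(h^{\beta/2})$ for $x=0$. For Chen's kernel at zero, $Z$ is exponential with mean $h$, and the two contributions are $O(h^q)$ and $O(h^\beta)$.

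The orders of $M$ follow by evaluating the kernels at their modes and using Stirling's formula. In each case $Ef(Z)$ and $\theta_f$ differ from $f(x)$ by $O(h^b)$ for some $b>0$. Hence the kernel (9) has absolute mean $O((\theta_f)_++h^b)$, and B2 holds because $h\le n^{-c}$. Finally, $Var[\widehat f(x)]=O(M/n)$, and B1 bounds $h$ below by a power of $n$. Theorem 3.1 with $a$ sufficiently large gives the table. ∎
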